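\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\title{On the edge effect in Gaussian likelihood estimation\\ for ARMA and Gegenbauer random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article determines when the exact Gaussian maximum likelihood estimator of a lattice field is asymptotically normal without an edge-effect modification. It covers identifiable short-memory models, such as ARMA, and Gegenbauer models with known frequencies. The innovations $\eps_t$ are i.i.d.\ with finite variance, and the window is a rectangle in $\Z^r$ with $N$ points and a boundary of order $N^{\kappa/4}$, $2\le\kappa<4$. For planar windows with comparable sides ($\kappa=2$), no modification is needed for short-memory fields, which answers a question of Yao and Brockwell. For Gegenbauer fields on such windows, asymptotic normality is equivalent to $\E[\eps_0^2\one\{|\eps_0|>x\}]=o(1/\log x)$. For $\kappa>2$, which includes cubes of dimension $r\ge3$, it is equivalent to $\Pp(|\eps_0|>x)=o(x^{-\kappa})$, subject to a non-degeneracy condition in the short-memory case. Heavier power tails give a stable limit at a slower rate. A modified estimator is constructed that has the normal limit in all these settings under finite variance alone.
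\end{abstract}

\section{Introduction}

Gaussian likelihood estimators of linear time series are insensitive to the distribution of the noise. \citet{Hannan} showed that finite variance of the innovations is enough for asymptotic normality, and that the limit depends only on the autocorrelation function. For spatial data the corresponding theory is incomplete. A window with $N$ points in two or more dimensions has at least of order $\sqrt N$ points on its boundary, so their influence cannot be dismissed on the scale of the central limit theorem. This is known as the edge effect.

Several ways of dealing with it have been proposed. \citet{Guyon} found that it biases the estimator of \citet{Whittle} and introduced the unbiased periodogram. \citet{DK} used data tapers. \citet{RV} treated multilateral models and unequal growth of the sides, and \citet{GSOS} fitted the expected periodogram. Exact likelihood for Gaussian fields was studied by \citet{MM}. For non-Gaussian planar ARMA fields with finite variance, \citet{YB} proved consistency of the Gaussian maximum likelihood estimator (GMLE). They obtained Hannan's limit only after modifying the estimator near the boundary, and left open whether the modification is essential. Modified likelihoods for ARMA fields in higher dimensions were developed by \citet{DF}.

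Long-range dependence carries the influence of the boundary further into the window. Likelihood methods for long-memory time series go back to, among others, \citet{Dahlhaus} and \citet{GS}. Lattice models were considered by \citet{Boissy}, \citet{Beran} and \citet{Guo}. Gegenbauer random fields were introduced by \citet{ELR}. \citet{ELOR} estimated their memory parameters by the minimum contrast method of \citet{ALS}, and proved asymptotic normality for Gaussian fields on squares with $d_1,d_2<1/4$. They used Guyon's periodogram, recalled the question of Yao and Brockwell, and asked about larger memory parameters and non-uniformly increasing windows.

This article answers the question of Yao and Brockwell for both classes of fields and in every dimension. We assume i.i.d.\ innovations, known Gegenbauer frequencies, and rectangular windows whose shortest side grows like a power of $N$. The answer depends on the geometry and on the memory. In the plane, with comparable sides, the modification is unnecessary for ARMA fields. For Gegenbauer fields on the same windows it can be dispensed with exactly when the innovations satisfy a logarithmic tail condition. On cubes of dimension $r\ge3$, apart from degenerate short-memory models, it can be dispensed with exactly when $\Pp(|\eps_0|>x)=o(x^{-(4-4/r)})$. All memory parameters in $(0,1/2)$ are covered. We also give a modification that works for every innovation law of finite variance.

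The obstruction is not the usual bias. The profile score of the exact likelihood is a centred quadratic form in the innovations. Its diagonal vanishes asymptotically in the bulk, which is the reason for Hannan's theorem, but it does not vanish near the boundary. The squares of the boundary innovations can then outweigh all the other terms. Edge effects that dominate \emph{linear} statistics were found by \citet{LR} and \citet{Surgailis}, and non-normal limits of Whittle estimators under \emph{infinite} variance by \citet{MGKA}. The mechanism here differs from both.

The article is organized as follows. Section~\ref{s:models} describes the models. Section~\ref{s:results} states the main results, Theorems~\ref{t1}--\ref{t3}, and Section~\ref{s:proofs} proves them. Section~\ref{s:examples} gives examples, and Section~\ref{s:future} lists open problems. The Appendix contains the conditions \textbf{A1}--\textbf{A5} and the classical results \textbf{R1}--\textbf{R5} used in the proofs.

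The letter $C$ stands for positive constants that do not depend on the window and may change from line to line. We write $x\asymp y$ if $C^{-1}\le x/y\le C$. Distances on $\Z^r$ are taken in the maximum norm. Integrals without limits are over $\T^r=[-\pi,\pi]^r$ with respect to normalized Lebesgue measure.

\section{ARMA and Gegenbauer random fields}\label{s:models}

Let $r\ge2$, and let $\eps_t$, $t\in\Z^r$, be i.i.d.\ with mean zero and variance $\sigma_\eps^2\in(0,\infty)$. For a function $g(\lambda)=\sum_k g_ke^{\ii k\cdot\lambda}$, let $g(B)$ be the filter $(g(B)\eps)_t=\sum_kg_k\eps_{t-k}$. We consider the field $Y=\psi_{\theta_0}(B)\eps$, where
\begin{equation}\label{model}
\psi_\theta(\lambda)=\exp\Big(\sum_{k\ne0}c_k(\theta)e^{\ii k\cdot\lambda}\Big)\prod_{i=1}^r\big(1-2u_ie^{\ii\lambda_i}+e^{2\ii\lambda_i}\big)^{-d_i}.
\end{equation}
The coefficients $c_k(\theta)$ are real, smooth in $\theta$, and exponentially decreasing in $k$. There are two cases.
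\begin{itemize}
\item In the \emph{short-memory case} all $d_i$ are zero.
\item In the \emph{Gegenbauer case} $\theta=(d_1,\dots,d_r,\vartheta)$ with $0<d_i<1/2$, and the $c_k$ depend only on $\vartheta$. The numbers $u_i=\cos\nu_i$, $0<\nu_i<\pi$, are known. The choice $r=2$, $c_k\equiv0$ gives the field of \citet{ELOR}.
\end{itemize}
Put
\[
f_\theta=|\psi_\theta|^2,\qquad \ell_\theta=\nabla_\theta\log f_\theta,\qquad \ell=\ell_{\theta_0}=\sum_k\ell_ke^{\ii k\cdot\lambda},\qquad W=\frac12\int\ell\,\ell^\top .
\]
The spectral density is proportional to $f_\theta$. Note that $\int\log f_\theta=0$ and $\int\ell_\theta=0$. In the short-memory case we also need the vector
\begin{equation}\label{beta}
\beta=\sum_k|k_1|\,c_k(\theta_0)\,\ell_k .
\end{equation}

By a \emph{causal invertible ARMA model} we mean that $\psi_\theta$ is a ratio of two trigonometric polynomials with constant term one and without zeros on $\T^r$. The remaining frequencies of these polynomials, and all frequencies of their logarithms, are positive in the lexicographic order for some ordering of the axes. The parameter $\theta$ is the vector of coefficients of the two polynomials. Such a model is of the short-memory form \eqref{model}.

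\begin{proposition}\label{prop}
In a causal invertible ARMA model, $\beta\ne0$ unless $c_k(\theta_0)=0$ for all $k$ with $k_1\neq0$. In that exceptional situation the layers $\{Y_t:t_1=j\}$, $j\in\Z$, are independent.
\end{proposition}

\section{Asymptotic properties of GMLEs}\label{s:results}

The field is observed on $D=D_T=\prod_{i=1}^r\{1,\dots,n_i\}$, $T=1,2,\dots$, where $n:=n_1\le n_i$ for all $i$. Put $N=|D|$ and $S=N/n$, so that the boundary of $D$ has of order $S$ points. We assume that
\begin{equation}\label{kappa}
S\asymp N^{\kappa/4}\quad\text{for some }\kappa<4 .
\end{equation}
Necessarily $\kappa\ge4-4/r$, with equality for cubes. Thus $\kappa=2$ exactly when $r=2$ and $n_1\asymp n_2$.

Let $Y_D$ be the vector of observations, and let $\sigma_\eps^2\Gamma_\theta$ be its covariance matrix under $\theta$. After maximization over $\sigma_\eps^2$, the GMLE is the minimum contrast estimator
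\[
\hat\theta_T=\arg\min_{\theta\in\Theta}\hat U_T(\theta),\qquad
\hat U_T(\theta)=\log\big(N^{-1}Y_D^\top\Gamma_\theta^{-1}Y_D\big)+N^{-1}\log\det\Gamma_\theta .
\]
Conditions \textbf{A1}--\textbf{A4} of the Appendix state the assumptions on the noise, smoothness, identifiability and the windows. Condition \textbf{A5} says that $\beta\ne0$ in the short-memory case, and is void in the Gegenbauer case.

We introduce the following \emph{tail condition}, where $x\to\infty$:
\begin{equation}\tag{T}\label{T}
\begin{array}{ll}
\text{no restriction}, & \text{if $\kappa=2$, in the short-memory case;}\\[2pt]
\log x\cdot\E\big[\eps_0^2\one\{|\eps_0|>x\}\big]\to0, & \text{if $\kappa=2$, in the Gegenbauer case;}\\[2pt]
x^\kappa\,\Pp(|\eps_0|>x)\to0, & \text{if $\kappa>2$, in both cases.}
\end{array}
\end{equation}

\begin{theorem}\label{t1}
Let \textbf{A1}--\textbf{A4} hold. Then
\begin{itemize}
\item[(i)] $\hat\theta_T\to\theta_0$ in probability;
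\item[(ii)] if \eqref{T} holds, then $\sqrt N(\hat\theta_T-\theta_0)\toD\mathcal N(0,W^{-1})$;
\item[(iii)] if \textbf{A5} holds and \eqref{T} fails, then $\sqrt N(\hat\theta_T-\theta_0)$ does not converge to any normal law, whatever its mean and covariance.
\end{itemize}
\end{theorem}

The first line of \eqref{T} settles the problem for planar ARMA fields on windows with comparable sides. By Proposition~\ref{prop}, part (iii) applies to every causal invertible ARMA field that is dependent in the direction of the shortest side.

To formulate Theorem~\ref{t2} we need more notation. Put $e_t(\lambda)=e^{-\ii t\cdot\lambda}$. For $J\subset\Z^r$, let $\Hc_J$ be the closed span of $\{\psi_{\theta_0}e_t:t\in J\}$ in $L_2(\T^r)$, and let $P_J$ be the orthogonal projection onto it. The window is the intersection of the $2r$ half-spaces $\{t_i\ge1\}$ and $\{t_i\le n_i\}$. For such a half-space $H$, the vector
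\[
a^H_t=\int\ell\,|P_He_t|^2
\]
depends only on the layer of $t$ parallel to the boundary of $H$. We denote it by $a^H(j)$, where $j\in\Z$ is the inward coordinate of the layer, so that $H=\{j\ge1\}$. The sequence $a^H(j)$ does not depend on $T$.

\begin{theorem}\label{t2}
Let \textbf{A1}--\textbf{A5} hold with $\kappa>2$. Suppose that $s_H=\lim n/n_i$ exists for each $H$, where $i$ is the axis normal to $H$. If $\Pp(|\eps_0|>\sigma_\eps x)\sim A\,x^{-\alpha}$ as $x\to\infty$, with $A>0$ and $2<\alpha<\kappa$, then
\[
NS^{-2/\alpha}(\hat\theta_T-\theta_0)\toD(2W)^{-1}Z .
\]
Here $Z$ is a non-constant stable vector of index $p=\alpha/2$, given by
\[
\log\E e^{\ii z\cdot Z}=\sum_Hs_H\sum_{j\in\Z}\Phi\big(z\cdot a^H(j)\big),\qquad
\Phi(y)=Ap\int_0^\infty\frac{e^{\ii yx}-1-\ii yx}{x^{p+1}}\,dx .
\]
\end{theorem}

The rate $NS^{-2/\alpha}$ is $o(\sqrt N)$, so the GMLE is not even $\sqrt N$-consistent in this situation.

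We now describe a modification that restores the normal limit. It combines a weight function vanishing at the singularities, as in \citet{ALS} and \citet{ELOR}, with a taper, as in \citet{DK}. The taper is applied once and \emph{after} the data are filtered. This removes the squares of the innovations from the estimating equation.

Fix a smooth function $\varpi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\delta_i(\lambda)=|\cos\lambda_i-u_i|$ in the Gegenbauer case, and $\delta_i\equiv2$ in the short-memory case. With $h=1/\log N$, put
\[
b=\prod_i\varpi\Big(\frac{\delta_i}{h}\Big),\qquad w=\prod_i\varpi\Big(\frac{\delta_i}{3h}\Big),\qquad
\tau_t=\prod_i\varpi\Big(\frac{t_i}{hn_i}\Big)\varpi\Big(\frac{n_i+1-t_i}{hn_i}\Big),
\]
and $F_\theta=w\,(\ell_\theta-\int w\ell_\theta/\int w)$. Extend $Y_D$ by zero outside $D$, and define
\[
G_T(\theta)=\frac1N\sum_{t\in D}\tau_t\,\big[(b/\psi_\theta)(B)Y_D\big]_t\,\big[(F_\theta/\psi_\theta)(B)Y_D\big]_t .
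\]
Let $\theta_T^*$ be a zero of $G_T$ in $\Theta$ nearest to $\hat\theta_T$. Put $\theta_T^*=\hat\theta_T$ if there is no zero.

\begin{theorem}\label{t3}
Under \textbf{A1}--\textbf{A4}, with no tail condition, $\sqrt N(\theta^*_T-\theta_0)\toD\mathcal N(0,W^{-1})$.
\end{theorem}

\section{Proofs}\label{s:proofs}

We may take $\sigma_\eps=1$. Put $\xi_t=\eps_t^2$, $\xi=\xi_0$ and $\mu(x)=\E[\xi\one\{\xi>x\}]$. The parameter is $\theta_0$ unless it is displayed. Statements about vector-valued quantities are understood componentwise.

We identify $L_2(\T^r)$ with $l_2(\Z^r)$ through the basis $e_t$, and functions with multiplication operators. All operators below have real matrices in this basis. We write $\|\cdot\|$ for the vector and operator norms, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. Let $\chi_J$ be the orthogonal projection onto the closed span of $\{e_t:t\in J\}$, and put $\Delta_J=P_J-\chi_J$. The subscript is omitted when $J=D$. Since $Y_t=\sum_s\langle\psi e_t,e_s\rangle\eps_s$, we have
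\begin{equation}\label{gamma}
\Gamma=\chi f\chi,\qquad P=\psi\chi\Gamma^{-1}\chi\bar\psi,\qquad \Gamma^{-1}=\chi\psi^{-1}P\bar\psi^{-1}\chi .
\end{equation}
The main objects are the diagonal entries
\[
a_t=\langle\ell Pe_t,Pe_t\rangle .
\]
Let $m_t\ge1$ be the distance from $t$ to $D^c$ if $t\in D$, and to $D$ if $t\notin D$. For $m\le n$ there are at most $CS$ sites with $m_t=m$. Every site of $D$ has $m_t\le n$.

Put $\rho=\prod_i(2/\delta_i)\ge1$ and $\partial_i=\partial/\partial\lambda_i$. By \eqref{model}, the function $\psi^{-1}$ is continuous and
\[
|\log f|+|\ell|\le C(1+\log\rho),\qquad |\partial_i\log\psi|+|\partial_i\ell|\le C/\delta_i .
\]
The $\theta$-derivatives of $f_\theta$ of order at most three are bounded by $C(1+\log\rho)^3f_\theta$. Lemmas~\ref{l1} and \ref{l2} hold for every transfer function of the form \eqref{model}, with constants that are locally uniform in $\theta$.

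Weighted bounds for Fourier projections have been used in prediction theory since \citet{HS}. The first lemma transfers them from an oblique projection to the orthogonal one, in the spirit of \citet{KS}.

\begin{lemma}\label{l1}
There is $\eta>0$ with the following property. If $J$ is a product of finite or infinite intervals, then $R_J=\psi\chi_J\psi^{-1}$ is a bounded projection onto $\Hc_J$, and
\[
\|\rho^sR_J\rho^{-s}\|+\|\rho^sP_J\rho^{-s}\|\le C,\qquad |s|\le\eta,
\]
uniformly in $J$.
\end{lemma}

\begin{proof}
By \textbf{R1}, there is $s_1>0$ such that $\chi_J$ is uniformly bounded on $L_2(\rho^{2s}f)$ for $|s|\le s_1$. This proves the statement for $R=R_J$ and, by duality, the same bound for $R^*$.

For $v\in\Hc_J$ we have $\|v\|^2=\langle v,R^*v\rangle\le\|v\|\,\|R^*v\|$. Hence $RR^*$ vanishes on $\Hc_J^\perp$ and lies between $1$ and $L=\sup_J\|R_J\|^2$ on $\Hc_J$. Therefore
\[
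P_J=\sum_{k\ge0}(1-RR^*/L)^k\,RR^*/L .
\]
The $k$th term has norm at most $(1-1/L)^k$ on $L_2$, and at most $C^{k+1}$ on $L_2(\rho^{\pm2s_1})$. By \textbf{R2}, the series converges geometrically in the operator norm of $L_2(\rho^{2s})$ when $|s|$ is small enough.
\end{proof}

We decrease $\eta$ so that $\rho^{2\eta}$ and $\rho^\eta f$ are integrable and $|\psi^{-1}|\le C\rho^{-\eta}$. Three consequences will be used.

First, let $v$ be $P_Je_t$ or $\Delta_Je_t$. Then $\|\rho^\eta v\|\le C$. Splitting the torus at $\rho=m^{1/\eta}$ gives, for $m\ge1$,
\begin{equation}\label{logv}
\|v\|\le Cm^{-1/2}\quad\Longrightarrow\quad\|\ell v\|\le Cm^{-1/2}\log2m .
\end{equation}
In particular, $\|\ell v\|\le C$ and $|a_t|\le C$.

Second, $\Gamma\ge C^{-1}$. Hence, for $g\ge0$,
\begin{equation}\label{trace}
\tr(PgP)=\tr(\Gamma^{-1}\chi gf\chi)\le CN\int gf .
\end{equation}

Third, $|\ell|\le C\log n$ where $\rho\le N^{2/\eta}$, and $|\ell|\le C\rho^\eta/N$ elsewhere. So \eqref{trace} gives
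\begin{equation}\label{far}
\sum_{t\in\Lambda}|a_t|\le C\log n\sum_{t\in\Lambda}\|\Delta e_t\|^2+C,\qquad\Lambda\subset D^c .
\end{equation}

\begin{lemma}\label{l2}
{\rm(a)} Let $K=\{s:|s-t|<m\}$, $m\in\mathbb N$. Let $g$ be continuously differentiable where all $\delta_i>0$, with $|g|+\delta_i|\partial_ig|\le C(1+\log\rho)^j$ for all $i$, where $j\in\{0,1\}$. Then
\[
\|(1-P_K)ge_t\|\le Cm^{-1/2}(\log2m)^j .
\]
{\rm(b)} We have $\|\Delta e_t\|\le Cm_t^{-1/2}$ and $|a_t|\le Cm_t^{-1}\log2m_t$. In the short-memory case both quantities are at most $Ce^{-m_t/C}$. Moreover,
\begin{equation}\label{balance}
\sum_{t\notin D}\|\Delta e_t\|^2=\sum_{t\in D}\|\Delta e_t\|^2\le CS\log n .
\end{equation}
{\rm(c)} If $g$ is real and $|g|\le C(1+\log\rho)$, then $\|PgP-\chi g\chi\|_\HS^2=o(N)$ and $N^{-1}\tr(PgP)\to\int g$.
\end{lemma}

\begin{proof}
(a) Let $t=0$, $\zeta=\prod_i\varpi(m\delta_i)$ and $G=\zeta g/\psi$. Then
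\[
|\psi\,\partial_iG|\le C(1+\log\rho)^j\delta_i^{-1}\one\{\delta_i\ge1/m\},
\]
and integration gives
\[
\|(1-\zeta)g\|\le Cm^{-1/2}(\log2m)^j,\qquad\|\psi\,\partial_iG\|\le Cm^{1/2}(\log2m)^j .
\]
By Abel summation,
\[
\chi_{\{k_i\ge m\}}G=\ii\sum_{l\ge m}\Big(\frac1l-\frac1{l+1}\Big)\chi_{\{m\le k_i\le l\}}\partial_iG ,
\]
and a similar formula holds for $k_i\le-m$. Write $1-\chi_K$ as a telescoping sum over the coordinates and apply \textbf{R1} in $L_2(f)$. This yields $\|\psi(G-\chi_KG)\|\le Cm^{-1}\sum_i\|\psi\,\partial_iG\|$. Since $\psi\chi_KG\in\Hc_K$, the bound follows.

(b) Let $K$ be the cube in (a) with $m=m_t$. If $t\in D$, then $K\subset D$, and (a) with $g=1$ bounds $\|\Delta e_t\|=\|(1-P)e_t\|$.

If $t\notin D$, then $K\subset D^c$. The proof of (a), with $\bar\psi^{-1}$ in place of $\psi$, shows that $e_t$ is within $Cm_t^{-1/2}$ of the span of $\{\bar\psi^{-1}e_s:s\in K\}$. This span is orthogonal to $\Hc_D$, which bounds $\|\Delta e_t\|=\|Pe_t\|$.

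Since $\int\ell=0$,
\begin{equation}\label{at}
a_t=\langle\ell\Delta e_t,\Delta e_t\rangle-2\cdot\one\{t\in D\}\,\langle(1-P)\ell e_t,(1-P)e_t\rangle .
\end{equation}
The bound on $a_t$ follows from \eqref{logv} and from (a) with $g=\ell$. In the short-memory case $\ell$ is bounded, and truncating the Fourier series of $\psi^{-1}$ and $\bar\psi$ gives exponentially small errors in both approximations.

Finally, $\Delta_{tt}$ equals $-\|\Delta e_t\|^2$ on $D$ and $\|\Delta e_t\|^2$ off $D$. As $\tr\Delta=0$, we obtain \eqref{balance}.

(c) Write $g=g'+g''$, where $g'=g\one\{\rho\le L\}$. By \eqref{balance},
\[
\|Pg'P-\chi g'\chi\|_\HS\le2\sup|g'|\,\|\Delta\|_\HS=o(\sqrt N).
\]
By \eqref{trace}, $\|Pg''P\|_\HS^2+\|\chi g''\chi\|_\HS^2\le CN\int(g'')^2f$, and the integral tends to zero as $L\to\infty$. This proves the first statement. The second follows because $PgP-\chi g\chi$ has rank at most $2N$.
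\end{proof}

For a matrix $M$ we use the elementary bound
\begin{equation}\label{offdiag}
\E\Big(\sum_{s\ne t}M_{st}\eps_s\eps_t\Big)^2\le2\|M\|_\HS^2 ,
\end{equation}
which needs only second moments.

\begin{lemma}\label{l3}
{\rm(a)} If $\|M_T-\chi\ell\chi\|_\HS^2=o(N)$, then $N^{-1/2}\sum_{s\ne t}(M_T)_{st}\eps_s\eps_t\toD\mathcal N(0,4W)$.

\noindent{\rm(b)} Let $g_{1,T}$ and $g_{2,T}$ have real Fourier coefficients and converge uniformly to continuous functions $g_1$ and $g_2$. If $0\le\tau_t\le1$ and $\sum_{t\in D}\tau_t\sim N$, then, in probability,
\[
N^{-1}\sum_{t\in D}\tau_t\,[g_{1,T}(B)Y_D]_t\,[g_{2,T}(B)Y_D]_t\to\int g_1\bar g_2f .
\]
\end{lemma}

\begin{proof}
(a) By \eqref{offdiag}, we may take $M_T=\chi\ell\chi$ and truncate the Fourier series of $\ell$. Up to $o_P(\sqrt N)$, the form is then $\sum_{t\in D}2\eps_t\sum_{k\succ0}\ell_k\eps_{t-k}$, where $\succ$ is the lexicographic order. The summands are stationary, uncorrelated and finite-range dependent. Their covariance $4\sum_{k\succ0}\ell_k\ell_k^\top$ tends to $4W$ as the truncation is removed. Apply \textbf{R3}.

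(b) For fixed trigonometric polynomials this follows from the mean ergodic theorem, since only $o(N)$ sites are affected by the boundary and $\sum_{t\in D}(1-\tau_t)=o(N)$. By Parseval's identity, a uniform change of the functions by $x$ changes the left side by at most $CxN^{-1}\|Y_D\|^2=x\,O_P(1)$.
\end{proof}

Put
\[
\bar\ell=N^{-1}\sum_ta_t,\qquad M=P(\ell-\bar\ell)P,\qquad\tilde a_t=M_{tt}=a_t-\bar\ell P_{tt} .
\]
Then $\sum_t\tilde a_t=0$, so the quadratic form $\eps^\top M\eps$ equals $X_T+Z_T$, where
\[
X_T=\sum_{s\ne t}M_{st}\eps_s\eps_t,\qquad Z_T=\sum_t\tilde a_t(\xi_t-1).
\]

\begin{lemma}\label{l4}
The estimator $\hat\theta_T$ is consistent, $N^{-1/2}X_T\toD\mathcal N(0,4W)$, and, with probability tending to one,
\begin{equation}\label{expansion}
N(\hat\theta_T-\theta_0)=\big((2W)^{-1}+o_P(1)\big)(X_T+Z_T).
\end{equation}
\end{lemma}

\begin{proof}
Put $Q_T(\theta)=N^{-1}Y_D^\top\Gamma_\theta^{-1}Y_D$ and $L_T(\theta)=N^{-1}\log\det\Gamma_\theta$.

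We first bound the derivatives. By \eqref{gamma}, each $\theta$-derivative of $\Gamma_\theta^{-1}$ of order at most three is a linear combination of operators
\[
\chi\psi^{-1}Pg_1P\cdots g_kP\bar\psi^{-1}\chi,\qquad k\le3,\quad|g_j|\le C(1+\log\rho)^3,
\]
evaluated at $\theta$. Multiplication by $\bar\psi^{-1}$ maps $L_2$ into $L_2(\rho^{2\eta})$, and each $g_j$ maps $L_2(\rho^{2s})$ into $L_2(\rho^{2s-2\eta/3})$. By Lemma~\ref{l1}, these operators are uniformly bounded. The derivatives of $\Gamma_\theta$ have trace norm $O(N)$. Hence the derivatives of $Q_T$ and $L_T$ of orders one to three are $O_P(1)$, uniformly on a neighbourhood of $\Theta$.

Next we find the pointwise limits. By \eqref{gamma},
\[
NQ_T(\theta)=\sum_{t\in D}[\psi_\theta^{-1}(B)Y_D]_t^2+Y_D^\top\Xi\,Y_D,\qquad\Xi=\chi\psi_\theta^{-1}\Delta(\theta)\bar\psi_\theta^{-1}\chi .
\]
Here $\|\Xi\|\le C$ and $\|\Xi\|_\HS^2=o(N)$. For every $L$,
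\[
\E\|\Xi\,Y_D\|^2=\tr(\Xi\,\Gamma\,\Xi)\le L\|\Xi\|_\HS^2+CN\int f\one\{f>L\},
\]
so $Y_D^\top\Xi\,Y_D=o_P(N)$. By Lemma~\ref{l3}(b), $Q_T(\theta)\to\int f/f_\theta$ in probability.

For $L_T$, use $\frac{d}{ds}\log\det(\chi f_\theta^s\chi)=\tr(P_s\log f_\theta\,P_s)$, where $P_s$ is the projection associated with $\psi_\theta^s$, $0<s\le1$. The right side is $O(N)$ uniformly in $s$ by \eqref{trace}, and it is $o(N)$ for each $s$ by Lemma~\ref{l2}(c). Integration over $s$ gives $L_T(\theta)\to0$.

Pointwise convergence and the bounds on the derivatives imply, by finite differences on a fine grid, uniform convergence of the derivatives up to order two. Thus $\hat U_T$ converges in this sense to $U(\theta)=\log\int f/f_\theta$. By Jensen's inequality and \textbf{A3}, $U$ has its unique minimum at $\theta_0$, and its Hessian there is $2W$. Consistency follows.

By \eqref{gamma}, $NQ_T(\theta_0)=\eps^\top P\eps$, $N\nabla Q_T(\theta_0)=-\eps^\top P\ell P\eps$ and $\nabla L_T(\theta_0)=\bar\ell$. Hence
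\[
\nabla\hat U_T(\theta_0)=-\frac{X_T+Z_T}{NQ_T(\theta_0)},\qquad Q_T(\theta_0)\to1 .
\]
Taylor's formula gives \eqref{expansion}. Lemma~\ref{l2}(c) shows that $\bar\ell\to0$ and that $M$ satisfies the hypothesis of Lemma~\ref{l3}(a).
\end{proof}

It remains to study $Z_T$, for which we need sharp asymptotics of the weights. We begin with a half-space. Here the projection is expressed through a phase function, as in the theory of finite prediction; see \citet{IK}.

Let $H$ be one of the half-spaces bounding $D$, with normal axis $i$. Put $\gamma_H=2\pi^{-2}\sin^2(\pi d_i)$ if $H=\{t_i\ge1\}$, and $\gamma_H=0$ if $H=\{t_i\le n_i\}$. Let $\mathbf e_i$ be the unit vector in the parameter space that corresponds to $d_i$. Terms containing $\mathbf e_i$ are absent in the short-memory case.

\begin{lemma}\label{l5}
Let $m$ be the distance from $t$ to $H^c$ if $t\in H$, and to $H$ otherwise. Then
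\begin{equation}\label{half}
\|\Delta_He_t\|^2=\frac{\gamma_H}{m}+O(m^{-2}),\qquad a_t^H=\mp2\gamma_H\frac{\log m}{m}\,\mathbf e_i+O(m^{-1}),
\end{equation}
with the minus sign for $t\in H$. Under \textbf{A5}, $a^H(j)\neq0$ for some $j$ and some $H$ normal to the first axis.
\end{lemma}

\begin{proof}
For notational convenience let $i=1$ and $\lambda=(\lambda_1,\lambda')$. Let $\psi_+$ be the part of the Fourier series of $\log\psi$ with $k_1>0$ if $H=\{t_1\ge1\}$, and with $k_1<0$ for the opposite face. Put $\varphi=\exp(\psi_+-\bar\psi_+)$ and $\omega=\psi/\varphi$. Then $|\varphi|=1$.

The Fourier series of $\omega$ and $1/\omega$ contain only frequencies that map $\{e_t:t\in H\}$ into itself. The Fej\'er means of the bounded function $e_t/\omega$ converge to it in $L_2(f)$. Hence the functions $\omega e_t$, $t\in H$, span the range of $\chi_H$, and
\begin{equation}\label{phase}
P_H=\varphi\chi_H\bar\varphi .
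\end{equation}
If $\gamma_H=0$, then $\varphi$ is analytic, and both quantities in \eqref{half} are $O(e^{-m/C})$.

Let $\gamma_H>0$, so that $H=\{t_1\ge1\}$. The function $\varphi$ is the product of an analytic unimodular function and
\[
\exp\big(-2\ii d_1[\arg(1-e^{\ii(\lambda_1+\nu_1)})+\arg(1-e^{\ii(\lambda_1-\nu_1)})]\big).
\]
The latter is piecewise smooth, with jumps of modulus $2\sin\pi d_1$ at $\pm\nu_1$. Write $\bar\varphi=\sum_{j\in\Z}V_j(\lambda')e^{-\ii j\lambda_1}$. Two integrations by parts give, uniformly in $\lambda'$,
\[
V_j=j^{-1}\big(J_+e^{\ii j\nu_1}+J_-e^{-\ii j\nu_1}\big)+O(j^{-2}),\qquad|J_\pm(\lambda')|=\pi^{-1}\sin\pi d_1 .
\]
By \eqref{phase}, $|\Delta_He_t|=|\sum_jV_je^{-\ii j\lambda_1}|$. The sum is over $j\ge m$ if $t\notin H$, and over $j\le-m$ if $t\in H$. Parseval's identity and $\sum_{j\ge m}j^{-2}e^{2\ii j\nu_1}=O(m^{-2})$ give the first formula in \eqref{half}.

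For $0<|x|\le\pi$, Abel summation gives $|\sum_{j\ge m}j^{-1}e^{\ii jx}|\le C\log(1+1/(m|x|))$. Consequently $|\Delta_He_t|\le C\log(1+1/(m\delta_1))$. The $d_1$-component of $\ell$ is $-2\log2\delta_1$, so $\ell^\circ=\ell-2\log m\,\mathbf e_1$ satisfies
\[
|\ell^\circ|\le C\Big(1+|\log m\delta_1|+\sum_{l\ne1}|\log\delta_l|\Big).
\]
Integration gives $\langle\ell^\circ\Delta_He_t,\Delta_He_t\rangle=O(m^{-1})$. This proves the second formula for $t\notin H$.

For $t\in H$, the analogue of \eqref{at} gives
\[
a_t^H=-2\log m\,\|\Delta_He_t\|^2\mathbf e_1+\langle\ell^\circ\Delta_He_t,\Delta_He_t\rangle+2\langle(1-P_H)\ell^\circ e_t,\Delta_He_t\rangle .
\]
With $\zeta=\varpi(m\delta_1)$, formula \eqref{phase} and Parseval's identity show that
\[
\|(1-P_H)\ell^\circ e_t\|\le\|(1-\zeta)\ell^\circ\|+m^{-1}\|\partial_1(\zeta\bar\varphi\ell^\circ)\|\le Cm^{-1/2}.
\]
This completes the proof of \eqref{half}. In the Gegenbauer case it also proves the last statement.

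In the short-memory case write $\bar\varphi=\sum_{k\in\Z^r}v_ke_k$. For $H=\{t_1\ge1\}$,
\[
a^H(j)=\sum_{k,l}v_kv_l\ell_{k-l}\one\{\min(k_1,l_1)\ge1-j\},\qquad\sum_{k,l}v_kv_l\ell_{k-l}=\int\ell=0 .
\]
Hence $\sum_ja^H(j)=\sum_{k,l}\min(k_1,l_1)v_kv_l\ell_{k-l}$. Now $\min(k_1,l_1)=k_1-(k_1-l_1)_+$. The second term contributes nothing, because $|\varphi|=1$ implies $\sum_lv_{l+k}v_l=0$ for $k\ne0$. Therefore
\[
\sum_ja^H(j)=\int\ell\,\varphi\,\ii\partial_1\bar\varphi=2\sum_{k_1>0}k_1c_k\ell_k .
\]
By reflection, the opposite face gives $2\sum_{k_1<0}|k_1|c_k\ell_k$. The total is $2\beta\ne0$.
\end{proof}

The total $2\beta$ is the gradient of the boundary term in the strong Szeg\H{o} formula for $\log\det\Gamma_\theta$. We next compare the window with the half-space.

\begin{lemma}\label{l6}
Let $H$ and $m$ be as in Lemma~\ref{l5}. Let $m'$ be the distance from $t$ to the union of the complements of the other $2r-1$ half-spaces. If $m<m'$, then $m_t=m$ and
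\[
\big|\,\|\Delta e_t\|^2-\|\Delta_He_t\|^2\big|\le\frac Cm\Big(\frac m{m'}\Big)^{1/4},\qquad
|a_t-a_t^H|\le\frac{C\log2m}m\Big(\frac m{m'}\Big)^{1/4}.
\]
\end{lemma}

\begin{proof}
The cube $K=\{s:|s-t|<m'\}$ satisfies $K\cap H=K\cap D$. Hence $m_t=m$ and $\chi_He_t=\chi e_t$.

Write $\bar\varphi=\sum_kv_ke_k$. The description of $\varphi$ above gives $|v_k|\le C(1+|k_i|)^{-1}e^{-|k'|/C}$, where $k'$ consists of the other coordinates. By \eqref{phase},
\[
P_He_t=\chi_He_t\mp\sum_sv_{s-t}\,\varphi e_s ,
\]
where $s$ runs over the side of the boundary of $H$ that does not contain $t$. The terms with $|s-t|\ge m'/2$ have total norm at most $C/\sqrt{m'}$. The other terms have $|s_i-t_i|\ge m$, so for them $\sum|v_{s-t}|\le C(1+\log(m'/m))$. By Lemma~\ref{l2}(a), each of the corresponding functions $\varphi e_s$, and also $e_t$, lies within $C/\sqrt{m'}$ of $\Hc_K$. So there is $v\in\Hc_K$ with
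\[
\|P_He_t-v\|\le\frac{C(1+\log(m'/m))}{\sqrt{m'}}\le Cm^{-1/2}(m/m')^{1/4}.
\]
The bounded projection $R_H$ fixes $P_He_t$ and maps $v$ into $\Hc_{K\cap H}\subset\Hc_D$. Since $\Hc_D\subset\Hc_H$, it follows that
\begin{equation}\label{compare}
\|\Delta_He_t-\Delta e_t\|=\|(1-P)P_He_t\|\le Cm^{-1/2}(m/m')^{1/4}.
\end{equation}
Both $\|\Delta e_t\|$ and $\|\Delta_He_t\|$ are $O(m^{-1/2})$, so the first bound follows.

For the second bound, subtract \eqref{at} and its analogue for $H$. The difference of the first terms is controlled by \eqref{compare} and \eqref{logv}. If $t\in D$, the difference of the second terms is
\[
-2\langle(P_H-P)\ell e_t,(P_H-P)e_t\rangle ,
\]
because $P_H-P$ is an orthogonal projection. It is controlled by \eqref{compare} and by $\|(P_H-P)\ell e_t\|\le\|(1-P)\ell e_t\|\le Cm^{-1/2}\log2m$.
\end{proof}

Define $\check a_t$ by $\tilde a_t=a_t\one\{m_t\le n\}+\check a_t$. In the Gegenbauer case the sum of the $|a_t|$ has order $S\log^2n$. Part (c) of the next lemma shows that, in the plane, one logarithm cancels between the two sides of the boundary.

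\begin{lemma}\label{l7}
{\rm(a)} We have $\sup_t|\check a_t|\le Cn^{-1}\log^2n$. For every $p>1$, $\sum_t|\check a_t|^p=o(S)$ and $\sum_t|\tilde a_t|^p\le C_pS$.

\noindent{\rm(b)} In the short-memory case $\sum_t|\tilde a_t|\le CS$.

\noindent{\rm(c)} If $\kappa=2$, then
\[
\sum_{m\le n}\Big|\sum_{m_t=m}a_t\Big|+\sum_t|\check a_t|\le Cn\log n .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l2}(b) and \eqref{far}, $\sum_t|a_t|\le CS\log^2n$. So $|\bar\ell|\le Cn^{-1}\log^2n$. Since $0\le P_{tt}\le1$ and $\sum_tP_{tt}=N$, we obtain the bound on $\sup|\check a_t|$ and also $\sum|\check a_t|\le CS\log^2n$. Part (a) follows, as $\sum_m(m^{-1}\log2m)^p<\infty$. Part (b) follows from the exponential bound in Lemma~\ref{l2}(b), since at most $CSm^{r-1}$ sites have $m_t=m$.

For (c), let $m<n/4$. Take a side of the rectangle and a position along it whose distance $j$ from the exterior of the side exceeds $m$. Pair the two sites in this position that lie at distance $m$ inside and outside the side. Both have $m'\ge\min(j,n/2)>m$. These pairs are disjoint and cover all but $O(m)$ of the sites with $m_t=m$.

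Within each pair the leading terms in \eqref{half} cancel. The sum of $(m/m')^{1/4}$ over the pairs is at most $Cn(m/n)^{1/4}$. By Lemmas~\ref{l2}(b), \ref{l5} and \ref{l6},
\[
\Big|\sum_{m_t=m}a_t\Big|\le C\frac nm+C\Big(\frac nm\Big)^{3/4}\log2m,\qquad
\Big|\sum_{m_t=m}\Delta_{tt}\Big|\le C\frac n{m^2}+C\Big(\frac nm\Big)^{3/4}.
\]
For $n/4\le m\le n$ these bounds follow from Lemma~\ref{l2}(b) alone. Their sums over $m\le n$ are $O(n\log n)$ and $O(n)$, respectively.

Since $\tr\Delta=0$, the second sum gives $\sum_{m_t>n}\|\Delta e_t\|^2\le Cn$. By \eqref{far}, $\sum_{m_t>n}|a_t|\le Cn\log n$. Hence also $N|\bar\ell|\le Cn\log n$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Part (i) is in Lemma~\ref{l4}. By the same lemma, part (ii) will follow from $Z_T=o_P(\sqrt N)$.

\emph{Part (ii), $\kappa>2$.} Put $p=\kappa/2\in(1,2)$. Condition \eqref{T} says that $\Pp(\xi>x)=o(x^{-p})$. Hence, as $y\to0$,
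\[
|\E e^{\ii y(\xi-1)}-1|\le\E\min\big(2|y||\xi-1|,\,y^2(\xi-1)^2\big)=o(|y|^p).
\]
The weights are bounded, and $\sum_t|\tilde a_t/\sqrt N|^p\le CS/N^{p/2}\le C$. So the characteristic function of $Z_T/\sqrt N$ tends to one.

\emph{Part (ii), $\kappa=2$.} Now $\sqrt N\asymp S\asymp n$. For any summable weights $y_t$, truncation of $\xi_t$ at $\sqrt n$ gives
\begin{equation}\label{crude}
\E\Big|\sum_ty_t(\xi_t-1)\Big|\le2\mu(\sqrt n)\sum_t|y_t|+\Big(\sqrt n\,\sup_t|y_t|\sum_t|y_t|\Big)^{1/2}.
\end{equation}
In the short-memory case take $y_t=\tilde a_t$. By Lemma~\ref{l7}(b), the right side is $o(n)$, as required.

In the Gegenbauer case \eqref{T} says that $\mu(x)=o(1/\log x)$. By \eqref{crude} and Lemma~\ref{l7}, the weights $\check a_t$ contribute $o_P(n)$. For the sites with $m_t\le n$, put $x=n/\log n$ and $\xi_t'=\xi_t\one\{\xi_t\le m_tx\}$. The probability that $\xi'_t\ne\xi_t$ at one of these sites is at most
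\[
Cn\sum_{m\ge1}\Pp(\xi>mx)\le Cn\mu(x)/x=C\mu(x)\log n\to0 .
\]
By Lemma~\ref{l7}(c), the mean of $\sum_{m_t\le n}a_t(\xi'_t-1)$ has modulus at most
\[
\sum_{m\le n}\mu(mx)\Big|\sum_{m_t=m}a_t\Big|\le C\mu(x)\,n\log n=o(n).
\]
Its variance is at most
\begin{align*}
Cn\log^2n\sum_{m\ge1}m^{-2}\E[\xi^2\one\{\xi\le mx\}]&\le Cn^2\log n\;\E[\xi\min(\xi/x,1)]\\
&\le Cn^2\log n\,\big(x^{-1/2}+\mu(\sqrt x)\big)=o(n^2).
\end{align*}
This proves (ii).

\emph{Part (iii).} Suppose that $\sqrt N(\hat\theta_T-\theta_0)$ has a normal limit. By \eqref{expansion}, so does $N^{-1/2}z\cdot(X_T+Z_T)$ for every vector $z$. We show that \eqref{T} holds.

Let $\Lambda=\{t:m_t\le\sqrt n\}$, so that $|\Lambda|=o(N)$. By \eqref{logv}, $\|Me_t\|\le C$. Hence, by \eqref{offdiag}, the terms of $X_T$ that involve a site of $\Lambda$ contribute $o_P(\sqrt N)$. After they are removed, we have a sum of two independent variables, one of which is $N^{-1/2}\sum_{t\in\Lambda}(z\cdot\tilde a_t)(\xi_t-1)$.

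Symmetrize by subtracting an independent copy, with $\xi^\circ_t$ the copy of $\xi_t$. The sum still has a normal limit, and both symmetrized summands are tight. By Cram\'er's theorem, every subsequential limit of $N^{-1/2}\sum_{t\in\Lambda}(z\cdot\tilde a_t)(\xi_t-\xi^\circ_t)$ is normal, possibly degenerate. The weights are bounded, so the normal convergence criterion in \textbf{R4} applies. Since $\Pp(|\xi-\xi^\circ|>x)\ge\frac12\Pp(\xi>x+2)$, it gives
\begin{equation}\label{nec}
\sum_{t\in\Lambda}\Pp\big(|z\cdot\tilde a_t|\,\xi>\sqrt N\big)\to0 .
\end{equation}

Let $\kappa>2$. By Lemma~\ref{l5}, we can choose a face $H$ normal to the first axis, a layer $j$ and a vector $z$ with $z\cdot a^H(j)\ne0$. By Lemmas~\ref{l6} and \ref{l7}(a), at least $S/C$ sites of this layer have $|z\cdot\tilde a_t|\ge1/C$ for large $T$. Thus \eqref{nec} gives $N^{\kappa/4}\Pp(\xi>C\sqrt N)\to0$. The ratios of consecutive values of $N$ are bounded by \textbf{A4}, so $x^{\kappa/2}\Pp(\xi>x)\to0$. This is \eqref{T}.

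Let $\kappa=2$, in the Gegenbauer case, and take $z=\mathbf e_1$. For $n^{1/4}\le m\le n^{1/2}$, consider the sites at distance $m$ outside the middle half of the side $t_1=1$. They have $m'\ge n/C$. By Lemmas~\ref{l5}, \ref{l6} and \ref{l7}(a), they satisfy $z\cdot\tilde a_t\ge\log n/(Cm)$ for large $T$. Hence \eqref{nec} gives
\[
n\sum_{n^{1/4}\le m\le n^{1/2}}\Pp\big(\xi>Cnm/\log n\big)\to0 .
\]
When $n^{1.3}<\xi\le n^{1.4}$, the number of these events that occur is at least a constant multiple of $\xi\log n/n$. Therefore
\[
\log n\,\big(\mu(n^{1.3})-\mu(n^{1.4})\big)\to0 .
\]
The ratios of consecutive values of $n$ are bounded, so $\log x\,(\mu(x)-\mu(x^{1.05}))\to0$ as $x\to\infty$. Apply this at the points $x^{1.05^j}$, $j\ge0$, and add. We get $\mu(x)\log x\le o(1)\sum_j1.05^{-j}$, which is \eqref{T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Since $\alpha<\kappa$, we have $X_T=O_P(\sqrt N)=o_P(S^{1/p})$. By \eqref{expansion}, it suffices to prove that $S^{-1/p}Z_T\toD Z$. The function $\Phi$ is continuous and positively homogeneous of degree $p$. By \textbf{R5} and Lemma~\ref{l7}(a),
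\[
\log\E\exp\big(\ii S^{-1/p}z\cdot Z_T\big)=S^{-1}\sum_{m_t\le n}\Phi(z\cdot a_t)+o(1).
\]
For fixed $L$, the sites with $m_t>L$ contribute at most $C\sum_{m>L}(m^{-1}\log2m)^p$. All but $o(S)$ of the sites with $m_t\le L$ have $m'\ge\sqrt n$ with respect to one face $H$. Each layer parallel to this face contains $(s_H+o(1))S$ such sites, and $a_t\to a^H(j)$ uniformly on them by Lemma~\ref{l6}. Letting $T\to\infty$ and then $L\to\infty$ gives the stated characteristic function.

The limit is not constant. Indeed, $\operatorname{Re}\Phi(y)<0$ for $y\ne0$, the faces normal to the first axis have $s_H=1$, and one of them has a non-zero weight by Lemma~\ref{l5}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The functions $b/\psi_\theta$ and $F_\theta/\psi_\theta$ converge uniformly to the continuous functions $1/\psi_\theta$ and $\ell_\theta/\psi_\theta$. Their $\theta$-derivatives up to order two are uniformly bounded, since $|\psi_\theta^{-1}|\le C\rho^{-\eta}$. By Lemma~\ref{l3}(b) and the finite-difference argument of Lemma~\ref{l4}, $G_T$ and its first derivatives converge uniformly in probability to $G(\theta)=\int\ell_\theta f/f_\theta$ and its first derivatives.

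We have $G(\theta_0)=0$ and $\nabla G(\theta_0)=-2W$. So, with probability tending to one, $G_T$ has exactly one zero in a small fixed ball around $\theta_0$, and this zero converges to $\theta_0$. It is $\theta_T^*$, because $\hat\theta_T$ is consistent. Therefore
\[
\theta^*_T-\theta_0=\big((2W)^{-1}+o_P(1)\big)G_T(\theta_0).
\]

Call a quantity \emph{negligible} if it is $O(N^{-k})$ for every $k$. By \eqref{kappa}, $h^2n$ exceeds a positive power of $N$. The $\lambda$-derivatives of order $j$ of $b$, $F$, $b/\psi$ and $F/\psi$ are $O((\log N)^{j+1})$. So the sums of the moduli of their Fourier coefficients over $|k|\ge hn$ are negligible. The support of $\tau$ is at distance at least $hn$ from $D^c$. Hence $Y_D$ may be replaced by the whole field $Y$, with an error negligible in mean. Regarding $\tau$ as a diagonal matrix, we get
\[
NG_T(\theta_0)=\eps^\top\tau F\eps-\eps^\top\Xi\,\eps+o_P(1),\qquad\Xi=(1-b)\tau F .
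\]

The operator $\Xi$ has the kernel $(1-b(\lambda))\,\hat\tau(\lambda-\tilde\lambda)\,F(\tilde\lambda)$, where $\hat\tau=\sum_t\tau_te_t$. Where this kernel is non-zero, $\delta_i(\lambda)\le2h$ and $\delta_i(\tilde\lambda)\ge3h$ for some $i$. So $\lambda_i$ and $\tilde\lambda_i$ are at least $h$ apart on the circle. Summation by parts in $t_i$, repeated $j$ times, bounds $|\hat\tau(\lambda-\tilde\lambda)|$ by $C_jN(h^2n)^{-j}$. Thus $\|\Xi\|_\HS$ is negligible, and so is $\sum_{s\in D}|\Xi_{ss}|$. Also
\[
\sum_{s\notin D}|\Xi_{ss}|\le N\sum_{|k|\ge hn}|b_k||F_k|
\]
is negligible. By \eqref{offdiag}, $\eps^\top\Xi\,\eps=o_P(1)$.

The matrix $\tau F$ has zero diagonal, because $\int F=0$. Moreover,
\[
\|\tau F-\chi\ell\chi\|_\HS\le\sqrt N\,\|F-\ell\|+\Big(\sum_{t\in D}(1-\tau_t)^2\Big)^{1/2}\|\ell\|+\Big(\sum_k|\ell_k|^2\,|D\setminus(D+k)|\Big)^{1/2},
\]
which is $o(\sqrt N)$. By Lemma~\ref{l3}(a), $\sqrt N\,G_T(\theta_0)\toD\mathcal N(0,4W)$, and the theorem follows.
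\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\mathcal K=\{k:k_1c_k\ne0\}$. If $\mathcal K$ is empty, then $\psi$ does not depend on $\lambda_1$, and the layers are independent.

Otherwise, let $j$ be the first axis in the lexicographic ordering along which some element of $\mathcal K$ has a non-zero coordinate. Then $k_j\ge0$ on $\mathcal K$. Multiply the coefficient at each lag $k$ of both polynomials by $x^{k_j}$, with $x$ near one. This gives a curve in the parameter space along which $c_k$ becomes $x^{k_j}c_k$. Its tangent $z$ at $x=1$ satisfies $z\cdot\ell_k=k_jc_k$ for $k\succ0$. Hence $z\cdot\beta=\sum_{k\in\mathcal K}|k_1|k_jc_k^2>0$.
\end{proof}

\section{Examples}\label{s:examples}

The examples below are analytic consequences of the theorems. No simulations are reported.

\emph{Gegenbauer fields on squares.} For the model of \citet{ELOR}, the matrix $W$ is diagonal, with
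\[
W_{ii}=4\sum_{k\ge1}k^{-2}\cos^2k\nu_i=2\big(\pi^2/3-\pi\nu_i+\nu_i^2\big).
\]
Let $\Pp(|\eps_0|>x)\sim x^{-2}(\log x)^{-q}$ with $q>1$, so that the variance is finite. The GMLE is asymptotically normal if and only if $q>2$. The estimator $\theta_T^*$ is asymptotically normal for every $q>1$, and so is the GMLE of a planar ARMA model driven by the same noise.

\emph{Student innovations.} Let \textbf{A5} hold, and let $\eps_0$ have Student's distribution with $\alpha>2$ degrees of freedom. On cubes of side $T$ in dimension $r\ge3$, the GMLE is asymptotically normal if and only if $\alpha>4-4/r$. For $\alpha<4-4/r$ its rate is $T^{r-2(r-1)/\alpha}$. On planar windows with $n_2\asymp n_1^q$, $q>1$, the threshold is $\alpha=4q/(1+q)$.

\emph{A first-order autoregression.} Let $\psi_\theta=(1-\theta e^{\ii\lambda_1})^{-1}$, $0<|\theta|<1$, and $H=\{t_1\ge1\}$. For $t_1=1-l$, $l\ge0$, the function $P_He_t$ is $(1-\theta^2)\theta^l$ times a translate of $\psi$. So $a^H(1-l)=2\theta^{2l+1}$, and all other half-space weights vanish. Their sum is $2\theta/(1-\theta^2)=2\beta$, as in Lemma~\ref{l5}. Here the edge term comes from the initial value of each line, which the exact likelihood uses and conditional least squares discards.

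\section{Directions for future research}\label{s:future}

The Gegenbauer frequencies were assumed to be known. It would be useful to find the tail condition when they are estimated together with the other parameters.

Our estimates of the projections use the rectangular shape of the window. For curved windows the logarithmic threshold may depend on how the boundary meets the coordinate axes. Windows whose shortest side grows more slowly than every power of $N$ are also not covered.

Finally, Theorem~\ref{t1} concerns the exact likelihood. Estimators based on the unbiased or the tapered periodogram have different diagonal weights, and their exact tail conditions remain to be determined.

\section*{Appendix}

The following conditions are used in the article.

\begin{description}
\item[A1.] The variables $\eps_t$ are i.i.d.\ with mean zero and variance $\sigma_\eps^2\in(0,\infty)$. The field is $Y=\psi_{\theta_0}(B)\eps$, with $\psi_\theta$ as in one of the two cases of Section~\ref{s:models}.
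\item[A2.] The set $\Theta$ is compact and $\theta_0$ is an interior point. On a neighbourhood of $\Theta$, the functions $c_k$ are three times continuously differentiable, and they and these derivatives are bounded by $Ce^{-|k|/C}$. In the Gegenbauer case $0<d_i<1/2$ on this neighbourhood.
\item[A3.] If $\theta\in\Theta$ and $\theta\ne\theta_0$, then $f_\theta\ne f_{\theta_0}$ on a set of positive measure. The matrix $W$ is positive definite.
\item[A4.] The windows satisfy $n_1\le n_i$ for all $i$, $|D_T|\to\infty$, $|D_{T+1}|\le C|D_T|$, and \eqref{kappa}.
\item[A5.] In the short-memory case, the vector $\beta$ in \eqref{beta} is non-zero.
\end{description}

The proofs rely on the following classical results.

\begin{description}
\item[R1.] Let $|s_i|\le s_0<1$, and let $J$ be a product of intervals of $\Z$. Then $\chi_J$ is bounded on $L_2(\prod_i\delta_i^{s_i})$, with a norm bound that depends only on $s_0$, $r$ and the $u_i$. This is the theorem of \citet{HMW} applied in each variable. Indeed, $\delta_i^{s_i}$ is a Muckenhoupt $A_2$ weight, and the projection on an interval is a combination of shifted Riesz projections.
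\item[R2.] If an operator has norm at most $M_0$ on $L_2$ and at most $M_1$ on $L_2(g)$, $g>0$, then it has norm at most $M_0^{1-x}M_1^x$ on $L_2(g^x)$, $0\le x\le1$; see \citet{SW}.
\item[R3.] Consider a centred stationary finite-range dependent field with finite variance, and rectangles whose sides all tend to infinity. The sums over these rectangles, divided by $\sqrt N$, converge to the centred normal law whose variance is the sum of the covariances; see \citet{Rosen}.
\item[R4.] If a sum of two independent variables is normal, then both are normal, possibly degenerate (Cram\'er's theorem). If the row sums of a row-wise independent, uniformly asymptotically negligible array $X_{T,t}$ have a normal or degenerate limit, then $\sum_t\Pp(|X_{T,t}|>x)\to0$ for every $x>0$. See \citet{Feller} and \citet[Chapter IV]{Petrov}.
\item[R5.] If $\xi\ge0$, $\E\xi=1$ and $\Pp(\xi>x)\sim Ax^{-p}$ with $1<p<2$, then $\log\E e^{\ii y(\xi-1)}=\Phi(y)+o(|y|^p)$ as $y\to0$, with $\Phi$ as in Theorem~\ref{t2}; see \citet[Chapter XVII]{Feller}.
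\end{description}

\end{document}
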